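# No Dichotomy for Drastic-Shapley Values of Signed Facts, Unless FP = #P

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Figueira and Lafourcade recently proposed to explain answers to unions of conjunctive queries with negated atoms and inequalities (UCQ¬s) by sharing responsibility among present and absent facts. They showed that the resulting drastic-Shapley measure has polynomial data complexity for safe queries. We study how far this result can be extended. For every graph parameter $g$ in #P, we construct a UCQ¬ whose scores are exactly as hard to compute, under polynomial-time Turing reductions, as the sum of $g$ over the $k$-vertex induced subgraphs of a graph. The construction uses only unary and binary relations, and no exogenous facts. Assuming FP ≠ #P, it follows that UCQ¬s realize infinitely many degrees strictly between FP and #P-hardness, and that the set of tractable UCQ¬s is $\Sigma^0_2$-complete. Under that assumption, no decidable or even recursively enumerable extension of safety captures tractability.

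## 1 Introduction

A responsibility measure explains a query answer by assigning a score to each fact. When the query contains negation, an answer may be due to a missing fact as much as to a stored one. Bienvenu, Figueira and Lafourcade [3] therefore introduced measures for *signed facts*: every tuple over the active domain is a player, carrying the sign $+$ if it is in the database and $-$ otherwise. We consider their drastic-Shapley measure, and write $\pm\mathrm{SVC}^{\mathsf{dr}}_q$ for the problem of computing it for a fixed query $q$.

It is shown in [3, §3.3] that this problem is in FP whenever $q$ is *safe*, a decidable condition inherited from probabilistic databases [6]. No lower bound for the measure is given there. One might expect some extension of safety to separate the tractable queries from the #P-hard ones. We prove that this is impossible unless FP = #P.

An example shows what is special about signed facts. Take the following query, also considered in [3]:
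$$(\exists x\; A(x)\wedge B(x))\ \vee\ (\exists x\; \neg A(x)\wedge B(x)).$$
On a database with $n$ facts $B(c)$, its minimal signed supports are $n$ disjoint pairs, whatever the relation $A$ contains. Each pair consists of $+B(c)$ and whichever of $+A(c)$ and $-A(c)$ exists. By ignoring signs, the query has turned $A$ into a complete relation that the input cannot alter. Since the Shapley value averages over random sets of players, such a relation can serve as randomly filled working memory.

We use this memory to simulate a large family of counting problems. For a graph parameter $g$, let $\#\mathrm{Ind}_g$ be the problem of summing $g$ over the $k$-vertex induced subgraphs of $G$, given $G$ and $k$.

**Theorem 1.1.** *For every graph parameter $g$ in #P, there is a Boolean UCQ¬ $q_g$ such that $\pm\mathrm{SVC}^{\mathsf{dr}}_{q_g}$ and $\#\mathrm{Ind}_g$ are equivalent under polynomial-time Turing reductions. The query has inequalities, no constants, and relations of arity at most two. It can be computed from a nondeterministic machine for $g$ and a polynomial bound on its running time.*

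**Theorem 1.2.** *Assume FP ≠ #P.*

1. *There are UCQ¬s $q_1,q_2,\dots$ such that no $\pm\mathrm{SVC}^{\mathsf{dr}}_{q_i}$ is in FP or #P-hard, and these problems form a strictly descending chain under polynomial-time Turing reductions.*
2. *The set of UCQ¬s $q$ with $\pm\mathrm{SVC}^{\mathsf{dr}}_q\in\mathrm{FP}$ is $\Sigma^0_2$-complete. In particular, neither it nor its complement is recursively enumerable.*

The main difficulty is the upper bound in Theorem 1.1. The game on signed facts is monotone: a query can detect a conflict in the memory, but it cannot detect a gap. The scores therefore involve a sum over incomplete and incorrect computations, all with positive weights. This sum must be evaluated exactly, on every database and for every signed fact, with no more power than $\#\mathrm{Ind}_g$ provides. We arrange that the simulated machine affects the sum only through the lengths of the cycles in a configuration graph. Incomplete and incorrect computations then produce only cycles that are easy to count.

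**Related Work.** Dichotomies for drastic-Shapley values, in the presence of exogenous facts, are known for self-join-free conjunctive queries [14] and for their extension with negation under a different measure [16]. Connections with probabilistic evaluation and model counting are developed in [2, 7, 12].

Our use of complete relations is closest to symmetric weighted model counting. There, Beame et al. [1] obtained a conjunctive query that is hard for $\#\mathrm P_1$, the class of #P functions with unary input. Following [20], they remove quantifiers and negations by means of negative weights. This transfers hardness, but does not give the matching upper bound at positive weights that we need.

Ruling out a dichotomy by simulating a class to which Ladner's argument [13] applies is an idea of Feder and Vardi [9]. The problems $\#\mathrm{Ind}_g$ come from parameterized counting [8, 11]. Chen, Thurley and Weyer [5] proved a Ladner theorem for counting induced subgraphs, and our diagonalization is of the same kind.

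We also use Owen's integral formula [15], the sign cancellation behind the high-temperature expansion of the Ising model [21], and the method of padding a database to obtain a linear system of Shapley values [14].

**Contributions.** Our main contribution is the exact simulation in Theorem 1.1. Section 3 encodes the accepting runs of a machine as cycles. Section 4 defines a query that is sensitive to these cycles. Section 5 computes its scores and proves both reductions. Section 6 derives Theorem 1.2 and gives an explicit query of quasi-polynomial complexity, which is intermediate under the Exponential Time Hypothesis (ETH).

## 2 Preliminaries

**Queries and Signed Facts.** We follow [3]. A CQ¬ is an existentially quantified conjunction of atoms, negated atoms and inequalities, in which every variable occurs in a positive atom. A UCQ¬ is a finite union of CQ¬s. All our queries are Boolean.

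Let $D$ be a database. For each relation $R$ of the schema and each tuple $\bar c$ of its arity over the active domain, the set $D^\pm$ contains exactly one *signed fact*: $+R(\bar c)$ if $R(\bar c)\in D$, and $-R(\bar c)$ otherwise. The monotone query $q^\pm$ is obtained from $q$ by replacing positive atoms $R(\bar t)$ with $+R(\bar t)$ and negated atoms $\neg R(\bar t)$ with $-R(\bar t)$.

We call the elements of $D^\pm$ *players* and its subsets *coalitions*. The drastic-Shapley value $\mathrm{Sh}(\alpha)$ is the probability that, when the players arrive in uniformly random order, $q^\pm$ becomes true on the arrival of $\alpha$. The problem $\pm\mathrm{SVC}^{\mathsf{dr}}_q$ asks for $\mathrm{Sh}(\alpha)$, given $D$ and $\alpha\in D^\pm$. Reductions between function problems are always polynomial-time Turing reductions.

**Shapley Values via Probabilities.** Form a coalition $S$ by including each player $\alpha$ independently with probability $p_\alpha$. The *failure probability* $F=\Pr[S\not\models q^\pm]$ is a multilinear polynomial in the $p_\alpha$. For a set $O$ of players, let $F_O(p,r)$ be its value when the players in $O$ have probability $r$ and all others have probability $p$. A *symmetry* is a permutation of the players that preserves which coalitions satisfy $q^\pm$.

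**Lemma 2.1** (cf. [15]). *If any player of $O$ can be mapped to any other by a symmetry, then for every $\alpha\in O$,*
$$\mathrm{Sh}(\alpha)=-\frac1{|O|}\int_0^1\frac{\partial F_O}{\partial r}(p,p)\,dp .$$

*Proof.* Give the players independent uniform arrival times in $[0,1]$. If $\alpha$ arrives at time $p$, it makes $q^\pm$ true with probability $-\frac{\partial F}{\partial p_\alpha}(p,\dots,p)$. Integrate over $p$ and sum over $O$, whose members all have the same Shapley value. ∎

**Counting Induced Subgraphs.** Graphs are finite and directed, with loops allowed. A *graph parameter* is an isomorphism-invariant function $g$ from nonempty graphs to $\mathbb N$. The problem $\#\mathrm{Ind}_g$ takes a graph $G$ and an integer $k\ge1$ in unary, and asks for
$$\mathrm{Ind}_g(G,k)=\sum_{W\subseteq V(G),\ |W|=k} g(G[W]).$$

**Generating Functions.** We write $[t^j]f$ for the coefficient of $t^j$ in $f$, and $(n)_j=n(n-1)\cdots(n-j+1)$. A partial injection without fixed points splits into directed paths on $j\ge1$ elements and directed cycles on $j\ge2$ elements. On $j$ given elements there are $j!$ paths and $(j-1)!$ cycles.

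We use the *exponential formula* [18, §5.1]: if the weight of a labelled structure is the product of the weights of its components, then the exponential generating function of all structures is the exponential of that of the connected ones.

## 3 Encoding Computations via Cycles

Until the end of Section 5, fix a graph parameter $g$ in #P. Fix also a polynomial-time nondeterministic machine that has $g(H)$ accepting runs on every adjacency matrix of $H$.

### 3.1 Tapes and Automata

Let $\rho_k=(k+1)^{c_0}$ and $N_k=k^2\rho_k$. Choose the constant $c_0\ge1$ so that the computation table of any run on a $k\times k$ matrix, including its nondeterministic choices, fits in $N_k-1$ bits. Padding with zeros gives each run a unique *code* of that length. Whether a word is the code of an accepting run on a given matrix can be checked in logarithmic space.

A *tape* over a graph $G$ is a cyclic sequence of $N\ge2$ cells. Each cell holds a letter from $\{0,1,\#\}$ and an ordered pair of vertices. Exactly one cell, the *marker*, holds $\#$. Positions are numbered $0,\dots,N-1$ from the marker.

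A tape is *good*, with vertex set $\{v_1,\dots,v_k\}$, if the $v_i$ are distinct and:

- its pairs are $(v_1,v_1),(v_1,v_2),\dots,(v_k,v_k)$, repeated $\rho_k$ times;
- its letters are $\#w$, where $w$ is the code of an accepting run on the adjacency matrix of $v_1,\dots,v_k$.

**Observation 3.1.** *Each set $W$ of $k\ge1$ vertices is the vertex set of exactly $k!\,g(G[W])$ good tapes. Each of them has length $N_k$ and holds every pair of $W^2$ exactly $\rho_k$ times.*

An *automaton* has a finite state set $Q$ and $d$ heads. It observes the letter under each head, whether the pair under each head is an edge of $G$, which heads coincide, and which of the $2d$ vertices under the heads are equal. A partial function maps the state and the observation to a new state and one move per head: stay, forward, backward, or jump to the marker. A *configuration* consists of a state and the positions of the heads. The *configuration graph* contains all configurations, whether reachable or not.

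**Lemma 3.2.** *There are an automaton and a constant $c$ such that, on every tape of length $N$, the configuration graph has exactly one cycle, of length $N^c$, if the tape is good, and has no cycle otherwise.*

*Proof.* Goodness can be decided deterministically in space $O(\log N)$, using questions about letters, edges and equality of vertices at specified positions. A head is a counter modulo $N$ with increment, decrement and zero test. A fixed number of such counters simulate logarithmic work space, as in the standard equivalence between logarithmic space and multihead automata [10]. The questions are answered by moving heads to the specified positions.

This gives an automaton $\mathcal A_0$, with state set $Q_0$ and $d_0$ heads. Started in its initial state with all heads on the marker, it reaches its accepting state exactly when the tape is good, and it then stays idle. Put $c=d_0+\lceil\log_2|Q_0|\rceil$. There are at most $N^c$ configurations, so acceptance takes at most $N^c-1$ steps.

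Add $c$ heads that form a clock in base $N$, where a head at position $i$ represents the digit $(i-1)\bmod N$. The largest digit corresponds to the marker, so carries are observable. Every transition increments the clock modulo $N^c$. When the clock is below $N^c-1$, the transition also performs one step of $\mathcal A_0$. When the clock equals $N^c-1$, the transition is defined only in the accepting state, and it resets $\mathcal A_0$ to its initial configuration.

Every cycle contains a reset, and so contains the initial configuration with clock $0$. The unique run from that configuration returns to it after $N^c$ steps if the tape is good, and stops otherwise. ∎

Fix this automaton, with its $Q$, $d$ and $c$, and put $\ell_k=N_k^{c+1}$.

### 3.2 Memories and Snapshots

A random coalition will usually describe something less regular than a tape. A *memory* over $G$ is a finite set of cells, each holding a letter and a pair of vertices, with at most one marker. It comes with a *successor* function, which is a partial injection without fixed points. A cell is *linked* if it has a successor, and we write $e$ for the number of linked cells. The memory is *good* if it has a marker that lies on a cycle, and this cycle is a good tape.

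To control the automaton away from the tape, we add an *inspector* head. It must meet all the other heads on a tour from the marker before they may move.

A *snapshot* is a triple $\sigma=(\gamma,h_0,I)$. Here $\gamma$ is a configuration whose heads $h_1,\dots,h_d$ are on linked cells, the inspector $h_0$ is on a linked cell, and $I\subseteq\{1,\dots,d\}$. There are
$$K_e=|Q|\,2^d e^{d+1}$$
snapshots. Put $I^+=I\cup\{i\ge1: h_i=h_0\}$. The *snapshot graph* has an edge $(\gamma,h_0,I)\to(\gamma',h_0',I')$ if $h'_0$ is the successor of $h_0$ and one of the following holds:

- (a) $h_0$ is not the marker, $\gamma'=\gamma$ and $I'=I^+$;
- (b) $h_0$ is the marker, $I^+=\{1,\dots,d\}$, $I'=\varnothing$, and the automaton passes from $\gamma$ to $\gamma'$ in one transition.

Forward and backward moves refer to the successor function. The snapshot graph has no loops, and its out-degrees are at most one.

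**Lemma 3.3.** *The cycles of the snapshot graph are exactly the following:*

1. *for each cycle of the memory that avoids the marker and has length $j$, there are $\mu(e,j)=|Q|(2e-j)^d$ cycles of length $j$;*
2. *if the memory is good, with a tape of length $N_k$, there is one further cycle, of length $\ell_k$.*

*Proof.* The inspector advances along every edge. Along a cycle of snapshots, it therefore runs around a cycle $C$ of the memory.

Suppose that $C$ avoids the marker and has length $j$. Only rule (a) applies, so $\gamma$ is constant. The set $I$ cannot shrink, so it is constant too, and it contains every $i$ with $h_i\in C$. Conversely, each such pair $(\gamma,I)$ gives exactly one cycle, of length $j$. Each head has either one of $j$ positions on $C$, with $i\in I$, or one of $e-j$ other positions, with membership in $I$ unconstrained. This gives $|Q|(j+2(e-j))^d$ pairs.

Suppose instead that $C$ contains the marker, so that it is a tape of some length $N$. Whenever the inspector is at position $1$, rule (b) has just been applied and $I=\varnothing$. The next $N$ edges exist exactly when all heads lie on $C$ and the automaton has a transition from $\gamma$. Together, these edges perform that transition. Such cycles thus correspond bijectively to the cycles of the configuration graph on $C$, with lengths multiplied by $N$. Lemma 3.2 concludes the proof. ∎

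We record the cycle lengths of the snapshot graph in the power series
$$\zeta(s)=\prod_{\text{cycles }C}\bigl(1-s^{|C|}\bigr)^{-1}.$$

## 4 Encoding Cycles via Signed Facts

We now define $q=q_g$. A coalition that fails $q^\pm$ will describe a memory together with some *probes*, each labelled by a snapshot of that memory.

### 4.1 The Query

The schema has unary *sort* relations $V$, $\mathit{Cell}$, $\mathit{Probe}$, $Z$, and a binary relation $E$. The *graph of $D$* has vertex set $V^D$ and the $E$-edges between these vertices.

Let $M=4|Q|2^d$. Identify the three letters with $\mathbb Z_3$, and identify $Q\times2^{\{1,\dots,d\}}\times\{-1,1\}\times\{0,1\}$ with $\mathbb Z_M$. The remaining relations are *auxiliary*:

- unary $A_i,A'_i$ for $i\in\mathbb Z_3$, and binary $P_1,P_2,\mathit{Next}$, used for cells;
- unary $B_i,B'_i$ for $i\in\mathbb Z_M$, and binary $H_0,\dots,H_d,\mathit{Arc}$, used for probes.

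Every variable has a sort and is accompanied by the positive atom of that sort, which we leave implicit. The variables $u,v$ denote vertices, $y,y',h_i$ denote cells, and $x,x'$ denote probes. Variables of different sorts are never compared.

Write $\langle R(\bar x)\rangle$ for $R(\bar x)\vee\neg R(\bar x)$. In a coalition, the signed version of $\langle R(\bar c)\rangle$ holds exactly when the unique player on $R(\bar c)$ is present. We then say that $R(\bar c)$ is *revealed*. Auxiliary relations will occur only inside $\langle\cdot\rangle$.

**Cells.** A cell $y$ *holds* the letter $a$ and the pair $(u,v)$ if
$$\langle P_1(y,u)\rangle\wedge\langle P_2(y,v)\rangle\wedge\langle E(u,v)\rangle\wedge\bigvee_{i+j=a}\bigl(\langle A_i(y)\rangle\wedge\langle A'_j(y)\rangle\bigr).$$
It is *written* if it holds some letter and pair. A cell $y'$ is a *successor* of $y$ if both are written, $y\ne y'$, and $\langle\mathit{Next}(y,y')\rangle$. A cell is *linked* if it has a successor.

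**Probes.** A probe $x$ has the *label* $(m,h_0,\dots,h_d)$, where $m\in\mathbb Z_M$, if all $h_i$ are linked and
$$\bigwedge_{i=0}^d\langle H_i(x,h_i)\rangle\wedge\bigvee_{i+j=m}\bigl(\langle B_i(x)\rangle\wedge\langle B'_j(x)\rangle\bigr).$$
There is an *arc* from $x$ to $x'$ if both have labels, $x\ne x'$, and $\langle\mathit{Arc}(x,x')\rangle$.

A label amounts to a triple $(\sigma,\varepsilon,b)$, consisting of a snapshot $\sigma$, a *spin* $\varepsilon\in\{-1,1\}$ and a bit $b$. An arc from the label $(\sigma,\varepsilon,b)$ to the label $(\sigma',\varepsilon',b')$ is *admissible* if
$$(\sigma\to\sigma'\ \text{ and }\ \varepsilon=\varepsilon')\qquad\text{or}\qquad(\sigma\not\to\sigma'\ \text{ and }\ b=1).\tag{1}$$

**The disjuncts.** The query $q$ is the disjunction of six conditions.

- **(Q1)** $\exists z\,Z(z)$.
- **(Q2)** For some cell $y$, two of the $A_i(y)$ are revealed, or two of the $A'_i(y)$ are revealed, or $P_i(y,u)$ and $P_i(y,v)$ are revealed for some $i$ and distinct vertices $u,v$.
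- **(Q3)** Two distinct cells hold $\#$, or some cell has two distinct successors or two distinct predecessors.
- **(Q4)** For some probe $x$, two of the $B_i(x)$ are revealed, or two of the $B'_i(x)$ are revealed, or $H_i(x,y)$ and $H_i(x,y')$ are revealed for some $i$ and distinct linked cells $y,y'$.
- **(Q5)** Some probe has two distinct outgoing arcs or two distinct incoming arcs.
- **(Q6)** Some arc is not admissible.

If a coalition avoids (Q2) and (Q3), its written cells form a memory over the graph of $D$. If it also avoids (Q4), each probe has at most one label. The meaning of (Q6) matters only for such coalitions.

**Lemma 4.1.** *There is a UCQ¬ $q$ such that a coalition satisfies $q^\pm$ exactly when it satisfies one of (Q1)–(Q6).*

*Proof.* Conditions (Q1)–(Q5) are built from atoms, negated atoms and inequalities using $\wedge$, $\vee$ and $\exists$.

For (Q6), quantify over the endpoints of an arc and the $2d+2$ cells $h_i,h_i'$ in their labels. For each of these cells, quantify also over its successor and the two vertices it holds. A *case* specifies:

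- the values $m,m'$ of the two labels;
- the letter of each $h_i$ and $h'_i$, and whether its pair is an edge;
- all equalities and inequalities among the cell variables, and among the vertex variables.

There are finitely many cases. Each can be asserted by a formula of the same kind, allowing equalities, and using $E(u,v)$ or $\neg E(u,v)$ for the edge information. A case determines $I^+$, the observation of the automaton, and whether each head has made the prescribed move. For instance, head $i$ has moved backward exactly when $h_i$ equals the successor of $h'_i$. A case therefore determines whether (1) holds. We express (Q6) as the disjunction of the cases in which it does not.

Finally, distribute $\wedge$ and $\exists$ over $\vee$, eliminate equalities by substitution, and discard disjuncts containing an inequality $t\ne t$. These steps remain valid when $R$ and $\neg R$ are read as unrelated symbols, so they preserve the meaning of the signed query. Every variable still occurs in its positive sort atom. ∎

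All steps leading from the machine for $g$ and its time bound to $q$ are effective.

### 4.2 Symmetries

Fix an arbitrary database $D$. Call a player *active* if it is a positive sort fact, or if it is a signed fact on $E$ or an auxiliary relation whose arguments belong in $D$ to the sorts used above. We exclude the players on $\mathit{Next}(y,y)$ and $\mathit{Arc}(x,x)$. Inactive players never affect $q^\pm$, and have score $0$. Partition the active players into *classes*:

- one class for each of the relations $Z,\mathit{Cell},\mathit{Probe},\mathit{Next},\mathit{Arc},H_0,\dots,H_d$;
- one class for each of the families $(A_i)_i$, $(A'_i)_i$, $(B_i)_i$, $(B'_i)_i$;
- for each $i\in\{1,2\}$ and each vertex $u$, the class of all players on $P_i(\cdot,u)$;
- a singleton class for each active player on $V$ or $E$.

**Lemma 4.2.** *Any player of a class can be mapped to any other by a symmetry.*

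*Proof.* Apply a permutation of $\mathit{Cell}^D$ to the argument positions of sort $\mathit{Cell}$ in all active players, taking in each case the unique player on the resulting tuple. This is a symmetry, because the query ignores the signs of auxiliary facts. It remains one if the sorts overlap in $D$, since variables of different sorts are never compared. The same holds for permutations of $\mathit{Probe}^D$ and $Z^D$.

Moreover, replacing every $A_i$ by $A_{i+1}$ and every $A'_j$ by $A'_{j-1}$ preserves all sums $i+j$ and is a symmetry. The same applies to $B,B'$. Together, these symmetries act transitively on each class. ∎

This is why letters and states are stored as sums of two values. If they were stored directly, the score of an auxiliary fact could depend on how often a particular state occurs in accepting runs, which $\#\mathrm{Ind}_g$ need not reveal.

## 5 Computing Drastic-Shapley Values for the Query

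Let $G$ be the graph of $D$, and let $n_C,n_P,n_Z$ be the sizes of $\mathit{Cell}^D,\mathit{Probe}^D,Z^D$. Give all players in each class a common probability in $(0,1)$, written $p_{\mathit{Cell}},p_A,p_{H_i}$ and so on. We compute the failure probability in three stages: probes, cells, and the graph.

We use the abbreviations
$$\mathrm{one}_n(p)=p(1-p)^{n-1},\qquad \mathrm{few}_n(p)=(1-p)^n+n\cdot\mathrm{one}_n(p).$$
Among $n$ players, these are the probabilities that only a specified one is present, and that at most one is present.

### 5.1 Summing over Probes

Condition on the players describing the graph and the cells. Suppose that they avoid (Q2) and (Q3), and that the resulting memory has $e$ linked cells.

The elements of $\mathit{Probe}^D$ receive their labels independently. Each of them avoids (Q4) and has a specified label with probability
$$\kappa_e=p_{\mathit{Probe}}\,M\,\mathrm{one}_M(p_B)\,\mathrm{one}_M(p_{B'})\prod_{i=0}^d\mathrm{one}_e(p_{H_i}),$$
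which is the same for all $4K_e$ labels. It avoids (Q4) and has no label with probability
$$\beta_e=1-p_{\mathit{Probe}}+p_{\mathit{Probe}}\,\mathrm{few}_M(p_B)\,\mathrm{few}_M(p_{B'})\prod_{i=0}^d\mathrm{few}_e(p_{H_i})-4K_e\kappa_e .$$
Note that $\beta_e\ge1-p_{\mathit{Probe}}>0$. Put $\theta=p_{\mathit{Arc}}/(1-p_{\mathit{Arc}})$ and
$$L_e(t)=\exp\Bigl(\sum_{j\ge1}2(2K_e)^j\theta^{j-1}t^j+\sum_{j\ge2}\frac{(2K_e\theta t)^j}{j}\Bigr).$$
Define a linear functional on power series $f(s)$ by
$$\Lambda_e(f)=\sum_{\tau=0}^{n_P}(n_P)_\tau\,\beta_e^{\,n_P-\tau}\kappa_e^{\tau}\,(1-p_{\mathit{Arc}})^{\tau(\tau-1)}\;[t^\tau]\bigl(L_e(t)f(2\theta t)\bigr).$$
This functional depends on the memory only through $e$.

**Lemma 5.1.** *The conditional probability of avoiding (Q4)–(Q6) is $\Lambda_e(\zeta)$, where $\zeta$ is the series of the memory's snapshot graph.*

*Proof.* Fix the set of labelled probes, of size $\tau$. A specified set of $i$ arcs on it has probability $(1-p_{\mathit{Arc}})^{\tau(\tau-1)}\theta^i$. Let $Y_\tau$ be the sum of $\theta^i$ over all labellings and all sets of admissible arcs that form a partial injection. The required probability is
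$$\sum_\tau\binom{n_P}{\tau}\beta_e^{\,n_P-\tau}\kappa_e^\tau(1-p_{\mathit{Arc}})^{\tau(\tau-1)}\,Y_\tau .$$
It suffices to prove that $\sum_\tau Y_\tau t^\tau/\tau!=L_e(t)\,\zeta(2\theta t)$.

Let $\Gamma$ be the adjacency matrix of the snapshot graph. Fix a partial injection, and count the labellings that make all its arcs admissible. We first sum over the bits. The bit of a probe affects only its outgoing arc. By (1), the number of admissible choices for that bit is
$$1+\varepsilon\varepsilon'\,\Gamma_{\sigma\sigma'}.\tag{2}$$
A probe without an outgoing arc contributes a factor $2$.

Next, expand the product of the factors (2) and sum over the spins. A term survives only if every probe is incident with an even number of the arcs selected in that term. On a path, only the empty selection survives. On a cycle, the empty and the full selections survive.

After summing over snapshots, a path on $j$ probes thus has weight $2(2K_e)^j\theta^{j-1}$. A cycle on $j\ge2$ probes has weight $(2\theta)^j\bigl(K_e^j+\operatorname{tr}\Gamma^j\bigr)$. Since $\operatorname{tr}\Gamma=0$, the exponential formula gives
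$$\sum_\tau Y_\tau\frac{t^\tau}{\tau!}=L_e(t)\exp\Bigl(\sum_{j\ge1}\frac{\operatorname{tr}\Gamma^j}{j}(2\theta t)^j\Bigr).$$
As out-degrees are at most one, $\operatorname{tr}\Gamma^j$ is the total length of the cycles whose length divides $j$. The last factor is therefore $\zeta(2\theta t)$. ∎

### 5.2 Summing over Cells

Now condition only on the players on $V$ and $E$. Let $V'$ be the set of vertices whose sort fact is present. Let $X\subseteq V'\times V'$ be the set of pairs on which $E$ is revealed.

Fix $y\in\mathit{Cell}^D$ and consider the facts $P_i(y,u)$ with $u\in V'$. Let $\varphi_i(u)$ be the probability that only $P_i(y,u)$ is revealed, and $\varphi_i$ the probability that at most one is revealed. Then $y$ avoids (Q2) and holds a specified letter and a pair $(u,v)\in X$ with probability
$$\omega(u,v)=3\,p_{\mathit{Cell}}\,\mathrm{one}_3(p_A)\,\mathrm{one}_3(p_{A'})\,\varphi_1(u)\,\varphi_2(v).$$
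Set $\omega(u,v)=0$ outside $X$, and put $\Omega=\sum_{u,v}\omega(u,v)$. The probability that $y$ avoids (Q2) and is not written is
$$\eta=1-p_{\mathit{Cell}}+p_{\mathit{Cell}}\,\mathrm{few}_3(p_A)\,\mathrm{few}_3(p_{A'})\,\varphi_1\varphi_2-3\Omega,$$
and $\eta\ge 1-p_{\mathit{Cell}}>0$.

In the following series, $t$ counts written cells and $z$ counts linked cells:
$$R_e=\exp\Bigl(\sum_{j\ge1}(2\Omega t)^jz^{j-1}+\sum_{j=2}^{e}\frac{(2\Omega tz)^j}{j}\,(1-s^j)^{-\mu(e,j)}\Bigr),$$
$$T=1+\sum_{j\ge1}j\,\Omega(2\Omega)^{j-1}t^jz^{j-1}+\sum_{j\ge2}\Omega(2\Omega)^{j-1}(tz)^j,
\qquad J_k=(tz)^{N_k}\frac{s^{\ell_k}}{1-s^{\ell_k}}.$$
Put $\lambda=p_{\mathit{Next}}/(1-p_{\mathit{Next}})$, and define a linear functional on series $f(t,z,s)$ by
$$\Theta(f)=\sum_{\nu=0}^{n_C}\sum_{e=0}^{\nu}(n_C)_\nu\,\eta^{\,n_C-\nu}(1-p_{\mathit{Next}})^{\nu(\nu-1)}\lambda^e\;\Lambda_e\bigl([t^\nu z^e](R_e f)\bigr).$$

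**Lemma 5.2.** *The conditional probability of avoiding (Q2)–(Q6) is*
$$\Theta(T)+\sum_{k\ge1}k!\,\Theta(J_k)\sum_{|W|=k}g(G[W])\prod_{(u,v)\in W^2}\omega(u,v)^{\rho_k}.\tag{3}$$

*Proof.* Consider a specified memory on $\nu$ specified cells, $e$ of them linked. Its probability is $\eta^{n_C-\nu}(1-p_{\mathit{Next}})^{\nu(\nu-1)}\lambda^e$ times the product of the weights $\omega$ of its cells. By Lemma 5.1, we must multiply this probability by $\Lambda_e(\zeta)$ and sum over all memories.

Fix $e$. By linearity, we may sum the weighted series $\zeta$ before applying $\Lambda_e$. By Lemma 3.3, $\zeta$ factors over the components of the memory:

- a cycle of length $j$ without the marker contributes $(1-s^j)^{-\mu(e,j)}$;
- a good tape of length $N_k$ contributes $1+s^{\ell_k}/(1-s^{\ell_k})$;
- every other component contributes $1$.

The possible contents of a cell other than the marker have total weight $2\Omega$. By the exponential formula, $R_e$ therefore accounts for all components without the marker.

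The possible contents of the marker have total weight $\Omega$. The series $T$ accounts for the three possibilities: there is no marker, it occupies one of $j$ positions on a path, or it lies on a cycle. It gives each of these the factor $1$.

It remains to add the extra term $s^{\ell_k}/(1-s^{\ell_k})$ for good tapes. A tape of length $N_k$ can be placed on $N_k$ given cells in $N_k!$ ways. Each good tape therefore adds $J_k$, times the product of its cell weights, to the exponential generating function. Observation 3.1 now gives (3). ∎

### 5.3 Summing over the Graph

Suppose that one class $O$ has probability $r$ and all other players have probability $p$. Let $U$ be the set of vertices named in the definition of $O$. Thus $U=\{u\}$ for the class of $V(u)$ or $P_i(\cdot,u)$, and $U=\{u,v\}$ for that of $E(u,v)$. For all other classes $U=\varnothing$. We also allow $O=U=\varnothing$, which gives every player probability $p$.

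**Proposition 5.3.** *Given $D$, $O$ and rationals $p,r\in(0,1)$, one can compute in polynomial time rationals $a$ and $a_{k,U'}$ such that*
$$F_O(p,r)=(1-p_Z)^{n_Z}\Bigl(a+\sum_{k=1}^{|V(G)|}\ \sum_{U'\subseteq U}a_{k,U'}\sum_{\substack{|W|=k\\ W\cap U=U'}}g(G[W])\Bigr).\tag{4}$$
*When $U=\varnothing$, we have $a_{k,\varnothing}=0$ if $n_C<N_k$, and $a_{k,\varnothing}>0$ if $n_C\ge N_k$ and $n_P\ge\ell_k$.*

*Proof.* Condition (Q1) is avoided with probability $(1-p_Z)^{n_Z}$, independently of the others. It remains to average (3) over $(V',X)$.

Divide the vertices into at most three *kinds*: one for each element of $U$, and one for all other vertices. Let $n_i$ be the number of vertices of kind $i$, and $p_i$ the probability of their sort facts. Let $p_{ij}$ be the probability of an $E$-player from kind $i$ to kind $j$.

The *profile* of $(V',X)$ lists the number $n'_i$ of vertices of each kind in $V'$, and the number $m_{ij}$ of pairs of each pair of kinds in $X$. There are polynomially many profiles. The profile determines $\Omega$, $\eta$ and hence $\Theta$. For $(u,v)\in X$, it also determines $\omega(u,v)$ from the kinds of $u$ and $v$.

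Let $W$ have $w_i$ vertices of kind $i$. Its term in (3) vanishes unless $W^2\subseteq X$. The probability that $W^2\subseteq X$ and that a specified profile occurs is
$$\prod_i\binom{n_i-w_i}{n'_i-w_i}p_i^{n'_i}(1-p_i)^{n_i-n'_i}\ \prod_{i,j}\binom{n'_in'_j-w_iw_j}{m_{ij}-w_iw_j}p_{ij}^{m_{ij}}(1-p_{ij})^{n'_in'_j-m_{ij}},$$
where infeasible binomial coefficients are zero. Taking $W=\varnothing$ gives the probability of the profile itself. The numbers $w_i$ depend only on $|W|$ and $W\cap U$. Summing over profiles therefore yields (4).

Computing the coefficients requires only series in at most three variables, truncated at degrees at most $\max(n_C,n_P)$. All exponents are polynomially bounded, and all rationals involved have polynomial bit length. The computation thus takes polynomial time.

Finally, let $U=\varnothing$. If $n_C<N_k$, then $\Theta(J_k)=0$ for every profile. Suppose that $n_C\ge N_k$ and $n_P\ge\ell_k$. All terms of $\Theta(J_k)$ are nonnegative. The term with $\nu=e=N_k$ is a positive multiple of $\Lambda_e\bigl(s^{\ell_k}/(1-s^{\ell_k})\bigr)$, whose summand $\tau=\ell_k$ is positive. Hence the profile in which all vertices and pairs are present contributes a positive amount to $a_{k,\varnothing}$. ∎

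### 5.4 The Two Reductions

*Proof of Theorem 1.1.* The syntactic claims were established in Section 4.

*From $\pm\mathrm{SVC}^{\mathsf{dr}}_q$ to $\#\mathrm{Ind}_g$.* Let $D$ and $\alpha$ be given. If $\alpha$ is inactive, return $0$. Otherwise let $O$ be its class. By inclusion–exclusion, the innermost sum in (4) equals
$$\sum_{U''\subseteq U'}(-1)^{|U''|}\,\mathrm{Ind}_g\bigl(G-((U\setminus U')\cup U''),\,k\bigr),$$
which takes at most four oracle calls. We can thus evaluate $F_O$ at rational points of $(0,1)^2$ in polynomial time. Its degree is at most $|D^\pm|$, so we can recover it by interpolation on a grid. Lemmas 2.1 and 4.2 then give $\mathrm{Sh}(\alpha)$.

*From $\#\mathrm{Ind}_g$ to $\pm\mathrm{SVC}^{\mathsf{dr}}_q$.* Given $G$, we compute $\mathrm{Ind}_g(G,k)$ successively for $k=1,\dots,|V(G)|$. Let $D_k$ consist of the $V$- and $E$-facts describing $G$, together with $N_k$ facts of $\mathit{Cell}$ and $\ell_k$ facts of $\mathit{Probe}$ on fresh constants. Let $f_k(p)$ be its failure probability when all players have probability $p$. This polynomial has degree at most $\delta=|D_k^\pm|$.

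For $0\le m\le\delta$, add $m+1$ facts of $Z$ on fresh constants to $D_k$. These are the only new active players. By Lemma 2.1, each of them has Shapley value
$$\int_0^1(1-p)^m f_k(p)\,dp .$$
The polynomials $(1-p)^m$ form a basis of the polynomials of degree at most $\delta$. Their Gram matrix $\bigl(1/(i+j+1)\bigr)_{0\le i,j\le\delta}$ is therefore invertible. So $\delta+1$ oracle calls and one linear system give $f_k$.

Proposition 5.3, with $O=\varnothing$ and $p=1/2$, yields
$$f_k(1/2)=a+\sum_{j=1}^k a_{j,\varnothing}\,\mathrm{Ind}_g(G,j),$$
with known coefficients and $a_{k,\varnothing}>0$. The values for $j<k$ have already been computed, so this determines $\mathrm{Ind}_g(G,k)$. ∎

**Remark 5.4.** Theorem 1.1 also holds for the Banzhaf index $-\frac{\partial F}{\partial p_\alpha}(\frac12,\dots,\frac12)$. The first reduction recovers the whole polynomial $F_O$, which determines this index. In the second, a single added $Z$-fact has index $f_k(1/2)$.

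## 6 Consequences for Data Complexity

We begin with an example that needs no diagonalization.

**Proposition 6.1.** *There is a UCQ¬ $q$ such that $\pm\mathrm{SVC}^{\mathsf{dr}}_q$ can be solved in time $n^{O(\log n)}$ and, assuming ETH, is neither in FP nor #P-hard.*

*Proof.* Let $g(H)$ be the number of cliques of size $\lfloor\log_2|V(H)|\rfloor$ in $H$, and take $q=q_g$. Suppose that $G$ has $n\ge k$ vertices, and put $j=\lfloor\log_2k\rfloor$. Then $\mathrm{Ind}_g(G,k)$ is $\binom{n-j}{k-j}$ times the number of $j$-cliques of $G$. Exhaustive search and Theorem 1.1 give the time bound. If the problem were #P-hard, SAT would have a quasi-polynomial algorithm, contradicting ETH.

If the problem were in FP, then adding $2^j$ isolated vertices would let us count $j$-cliques, for $j\ge2$, in time $(n+2^j)^{O(1)}$. But ETH rules out deciding the existence of a $j$-clique in time $f(j)\,n^{O(1)}$ for any computable $f$ [4]. ∎

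Call a set $A$ of positive integers *easy* if it is given with an algorithm deciding $k\in A$ within a specified time polynomial in $k$. Let $g_A(H)=1$ if $H$ is a clique whose size lies in $A$, and let $g_A(H)=0$ otherwise. Then $g_A$ is in #P. Write $\mathrm{Cl}_A$ for $\#\mathrm{Ind}_{g_A}$.

Changing finitely many elements of $A$ preserves the degree of $\mathrm{Cl}_A$. The problem is in FP when $A$ is finite. It is #P-hard when $A$ is cofinite, since counting vertex covers, and hence cliques, is #P-hard [19].

**Proposition 6.2.** *From a Turing machine one can compute a UCQ¬ $q$ such that $\pm\mathrm{SVC}^{\mathsf{dr}}_q$ is #P-hard if the machine halts, and is in FP otherwise.*

*Proof.* Apply Theorem 1.1 to $g_A$, where $A$ is the set of all $k$ such that the machine halts within $k$ steps. ∎

Both parts of Theorem 1.2 follow from one delayed diagonalization, in the style of [5, 13].

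**Lemma 6.3.** *Let $B$ be an easy set with $\mathrm{Cl}_B\notin\mathrm{FP}$. From a program enumerating a set $\mathcal W$, one can compute an easy set $A\subseteq B$ such that:*

1. *if $\mathcal W$ is finite, then $A$ is finite;*
2. *if $\mathcal W$ is infinite, then $\mathrm{Cl}_A\notin\mathrm{FP}$ and $\mathrm{Cl}_B$ does not reduce to $\mathrm{Cl}_A$.*

*Proof.* Fix effective enumerations of the polynomially clocked machines and oracle machines. We define a nondecreasing function $\mathrm{st}$ and put $A=\{k\in B:\mathrm{st}(k)\text{ is even}\}$. Each stage has an associated search:

- Stage $2i$ searches for an input on which the $i$-th machine disagrees with $\mathrm{Cl}_A$.
- Stage $2i+1$ first enumerates $i$ distinct elements of $\mathcal W$. It then searches for an input on which the $i$-th oracle machine, with oracle $\mathrm{Cl}_A$, disagrees with $\mathrm{Cl}_B$.

Each search examines all inputs in a fixed order and counts cliques by brute force. It may ask whether an integer, written in unary, belongs to $A$.

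Put $\mathrm{st}(1)=0$. Let $\mathrm{st}(k+1)=\mathrm{st}(k)+1$ if the search of stage $\mathrm{st}(k)$ succeeds within $k$ steps, and let $\mathrm{st}(k+1)=\mathrm{st}(k)$ otherwise. Within $k$ steps, a search can ask only about integers at most $k$. The definition is therefore well founded, and computing $\mathrm{st}(1),\dots,\mathrm{st}(k)$ in order shows that $A$ is easy. A stage that is reached is eventually left exactly when its search succeeds.

Suppose that the construction stays forever in stage $2i$. Then $A$ differs finitely from $B$, and the $i$-th machine computes $\mathrm{Cl}_A$. This contradicts $\mathrm{Cl}_B\notin\mathrm{FP}$.

Suppose that it stays forever in stage $2i+1$. Then $A$ is finite, so $\mathrm{Cl}_A\in\mathrm{FP}$, and the oracle machine must disagree with $\mathrm{Cl}_B$ somewhere. The search can then fail only because $|\mathcal W|<i$.

If $\mathcal W$ is infinite, all searches thus succeed, which proves (2). If $\mathcal W$ is finite, the construction cannot pass stage $2|\mathcal W|+3$. It stays in some odd stage, which proves (1). ∎

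*Proof of Theorem 1.2.* Let $B_0$ be the set of all positive integers. By assumption, $\mathrm{Cl}_{B_0}\notin\mathrm{FP}$.

*First statement.* Apply Lemma 6.3 repeatedly with an infinite $\mathcal W$, obtaining easy sets $B_0\supseteq B_1\supseteq\cdots$. For $i\ge1$, the problem $\mathrm{Cl}_{B_i}$ is not in FP. It reduces to $\mathrm{Cl}_{B_{i-1}}$ by testing whether $k\in B_i$, and there is no reduction in the other direction. Since $\mathrm{Cl}_{B_{i-1}}$ is in #P, it follows that $\mathrm{Cl}_{B_i}$ is not #P-hard. Theorem 1.1 gives the queries $q_i$.

*Second statement.* Tractability says that some clocked machine returns the correct score on every input. Scores are computable, so this is a $\Sigma^0_2$ condition. Conversely, Lemma 6.3 with $B=B_0$ and Theorem 1.1 turn a program enumerating $\mathcal W$ into a query that is tractable exactly when $\mathcal W$ is finite. Finiteness of recursively enumerable sets is $\Sigma^0_2$-complete [17]. ∎

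## 7 Concluding Remarks

The tractability of safe queries in [3] can be extended, but unless FP = #P, every recursively enumerable sufficient condition will miss some tractable UCQ¬. Under the same assumption, the intractable queries are not all #P-hard. By contrast, the MS-Shapley measure for signed facts has polynomial data complexity for every UCQ¬ [3, Proposition 3.9].

Our queries use unions, inequalities, unguarded negation, and relations occurring with both signs. They also rely on the syntactic nature of signed supports, under which the tautology $R(\bar x)\vee\neg R(\bar x)$ still requires a player to be present. The construction does not settle whether tractability is decidable for a single CQ¬, or for UCQ¬s without inequalities. Nor does it apply to the positive-drastic measure of [3] or to the measure of [16], where absent facts are not players.
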